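# Equilibrium Uniqueness in Fixed-Prize All-Pay Contests with Four Agents, Three Classes, or Convex Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing crowdsourcing contests requires a definite prediction of what heterogeneous users will do. We study the all-pay contest with one fixed prize, a common payment function, and risk-neutral agents with independent private values. Each prior has a continuous positive density on a bounded open interval. We assume that the intervals share an upper end, or that the densities extend continuously and positively to their upper ends. We prove that the Bayesian Nash equilibrium is unique, even among mixed strategies, if (a) there are at most four agents, or (b) any number of agents share at most three distinct priors, or (c) every ratio $F_i(v)/v$ is nondecreasing, as it is for convex priors. In (a) and (b) the priors need not be ordered, agents may drop out, and effort supports may have infinitely many gaps. The main tool is a conservation law that carries a first-order comparison of payoffs across a gap. We also show that uniqueness fails for the optimal effort-dependent prize of Luo, Kanhere, Das and Tan. In their uniform example with five or more agents, that prize admits a continuum of equilibria whose profits are unbounded below.

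## I. Introduction

In a crowdsourcing contest, users spend effort before they learn who wins, and they differ in ways that are only partly known. The standard model is the all-pay auction with independent but differently distributed private values. A designer can speak of *the* effort or *the* profit of this contest only if its equilibria agree.

Luo, Kanhere, Das and Tan [1] design effort-dependent prizes for this environment and compare them with a fixed prize. Their Lemma 1 asserts uniqueness for any number of agents, with the proof deferred to a separate appendix. Their asymmetric fixed-prize benchmark is solved for two agents, where uniqueness is classical [2].

A third agent changes the problem. An agent may now skip an interval of efforts while two rivals compete there [3]. The upper end of such a *gap* is fixed by indifference with its lower end, so it depends on behavior at lower efforts. Gaps may also nest and accumulate. The equilibrium conditions therefore do not form an ordinary initial value problem.

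The **first contribution** of this paper is uniqueness for up to four agents, under the density assumptions of Definition 1. We assume no ranking of the priors and place no restriction on gaps.

The **second contribution** is uniqueness for crowds of any size, under the same density assumptions. It holds if the crowd consists of at most three classes, such as three skill tiers. It also holds for fully heterogeneous crowds in which every $F_i(v)/v$ is nondecreasing. In all our cases, the equilibria of discretized or estimated models converge to the unique equilibrium.

The **third contribution** shows that a restriction on the prize is needed. We give an explicit continuum of equilibria for the optimal prize in the case study of [1]. Lemma 1 of that paper is therefore false in its stated generality.

Section II discusses earlier work and Section III sets out the model. Section IV proves uniqueness, Section V revisits the case study of [1], and Section VI concludes.

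## II. Related Work

### A. Incentive mechanisms and symmetric auctions

For identically distributed values, Chawla and Hartline [4] prove uniqueness in a class of auctions that includes the all-pay auction. This covers a crowd with one class. The design in [1] instead lets the prize depend on the winner's identity and effort.

### B. Asymmetric auctions

With complete information there can be a continuum of equilibria [5], but payoffs are unique [5], [6]. For two privately informed agents, see Amann and Leininger [2], Lizzeri and Persico [7], and the recent explicit solution for arbitrary priors by Ding [8].

The closest work is that of Parreiras and Rubinchik [3]. They study three or more heterogeneous agents and exhibit both drop-out and gaps. The first-order conditions (4) below are the standard ones for that setting. We know of no earlier uniqueness theorem for three or four agents, or three classes, with general smooth priors.

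Several of our tools are known. Existence is established in [9], and our limit argument follows ideas of [10], [11]. Lemma 6 is a form of Kamke's comparison principle. Translating one solution against another is familiar from Lebrun's work on first-price auctions [12]. The new steps are Lemmas 8–12, which deal with gaps.

## III. The Model

There are $n\ge2$ risk-neutral agents. Agent $i$ privately knows his value $v$ for the prize, drawn independently from $F_i$, and chooses an effort $b\ge0$. The highest effort wins, and ties are broken uniformly. His payoff is
$$v\Pr(\text{win})-b. \tag{1}$$
This covers a fixed prize $Z$ with value function $h(\cdot)Z$ and a common payment function $p$ that increases continuously from $0$ to $\infty$. One takes $h(\cdot)Z$ as the value and $p(b)$ as the effort. All assumptions refer to these rescaled values.

**Definition 1 (Admissible priors).** Each $F_i$ has a density that is continuous and positive on $(\underline v_i,\bar v_i)$ and zero elsewhere, where $0\le\underline v_i<\bar v_i<\infty$. In addition, one of the following holds:

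- **(R1)** every density has a finite positive left limit at $\bar v_i$;
- **(R2)** all $\bar v_i$ are equal.

Strategies may be mixed. Two equilibria are the same if they give each agent the same joint law of value and effort.

Write $v_i(q)=F_i^{-1}(q)$ and $\theta_i=1/v_i$. Let $G_i$ be the c.d.f. of agent $i$'s effort, and let $U_i(v)$ be his best-response payoff. Put $H=\prod_iG_i$ and $P_i=\prod_{j\ne i}G_j$.

## IV. Analysis

We translate two equilibria so that their highest efforts coincide, and follow them downward. Section IV-B shows that they can separate only where an agent pauses in one and continues in the other. Section IV-C shows that such a pause is never consistent with equilibrium. Section IV-D combines these steps.

### A. Equilibrium strategy

**Lemma 1 (Existence and limits).** *Let $F^k\to F$ weakly, where all priors lie on one bounded interval and have no atom at zero. Let $\nu^k$ be an equilibrium under $F^k$, with efforts in $[0,\infty)$ or on grids $\{0,\epsilon_k,2\epsilon_k,\dots\}$ with $\epsilon_k\to0$. Every weak limit point of $\nu^k$ is an equilibrium under $F$. In particular, an equilibrium exists.*

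*Proof.* The functions $U_i^k$ are nonnegative and 1-Lipschitz. Pass to a subsequence with $\nu^k\to\nu$ and $U_i^k\to U_i$ uniformly. Then $U_i(v)\ge vP_i(b)-b$ at continuity points of $P_i$, and hence everywhere.

Under $\nu^k$, type $v$ with effort $b$ wins with probability $(U_i^k(v)+b)/v$. Lower semicontinuity gives
$$1\ge\sum_i\int\frac{U_i(v)+b}{v}\,d\nu_i\ge\sum_i\int P_i\,dG_i .$$
The last sum is the expected number of agents with the highest effort, so it is at least one. Both inequalities are thus equalities. Hence ties for first place have probability zero, and efforts are almost surely optimal. Existence follows by applying Nash's theorem to finite approximations. ∎

**Lemma 2 (Structure).** *Suppose every $v_i$ is continuous and strictly increasing. In an equilibrium with highest effort $\bar b$:*

1. *Each $G_i$ is continuous on $[0,\infty)$. On every subinterval of $[0,\bar b]$, at least two of them are nonconstant. The function $H$ increases strictly from $H(0)=0$.*
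2. *Each $G_i$ is locally Lipschitz on $(0,\bar b]$.*
3. *Let $R_i(b)=\inf_v(U_i(v)+b)/v$, taken over agent $i$'s positive values. Then $R_i\ge P_i$, with equality on the support of $G_i$, and $R_i'=\theta_i(G_i)$ for $b>0$.*
4. *Agents with the same prior have the same $G_i$.*

*Proof.* (1) Ties for first place have probability zero, since a slight increase would break them profitably. So $H(0)=0$.

If $i$ had an atom at $b>0$, every rival's winning probability would jump there. No rival would use $b$ or efforts just below it, and $i$ could lower his effort.

If only $G_i$ could vary on some open subinterval, $P_i$ would be constant there, so $i$ would avoid it too. The least support point above it could then be lowered profitably. Thus two agents use arbitrarily small positive efforts, which forces $H>0$ on $(0,\bar b]$.

(2) Each $b\in(0,\bar b]$ is optimal for some type $v$ of some $j\ne i$. For $b'>b$,
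$$\frac{G_i(b')}{G_i(b)}\le\frac{P_j(b')}{P_j(b)}\le\frac{U_j(v)+b'}{U_j(v)+b}\le\frac{b'}b .$$

(3) The first two assertions restate optimality. Optimal efforts $b_i(v)$ are nondecreasing in $v$, and $U_i'=P_i(b_i(v))$ almost everywhere. So the derivative of $(U_i(v)+b)/v$ in $v$ is $(b_i(v)-b)/v^2$, and the infimum is attained at $v_i(G_i(b))$. The concave function $R_i$ therefore has the continuous supergradient $\theta_i(G_i)$.

(4) Suppose $G_i>G_j$ on a maximal interval $(c,c')$. There $R_i-R_j$ strictly decreases. The point $c'$ is in the support of $G_j$, so $R_j=P_j=P_i\le R_i$ at $c'$. Hence $R_i>R_j\ge P_j\ge P_i$ on $[c,c')$. It follows that $c>0$ and that $G_i$ is constant on $[c,c']$. This contradicts $G_i(c)=G_j(c)$. ∎

Since efforts are monotone, the $G_i$ determine the equilibrium, and almost every type plays a pure strategy.

We group agents into *classes*, each with a common prior. Class $i$ has $m_i$ members, and from now on $G_i$ and $R_i$ are indexed by class. Taking every agent as a separate class is allowed. The *weight* of a set of classes is its number of agents.

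**Definition 2 (Path).** Fix a set $N$ of classes of weight at least two, and a constant $Y\in(0,1]$. A *path* on $[\underline b,\bar b]$ consists of continuous nondecreasing functions $G_i$ with values in $[0,1]$ and continuous functions $R_i$, for $i\in N$. We require that $H=Y\prod_iG_i^{m_i}$ increases strictly from $H(\underline b)=0$, and that
$$R_i'=\theta_i(G_i)\ \text{ on }(\underline b,\bar b],\qquad R_i\ge P_i:=H/G_i. \tag{2}$$
Here $P_i$ is extended continuously to $\underline b$. Equality $R_i=P_i$ must hold at $\underline b$ and on the support of $dG_i$. We call $G(\bar b)$ the *top state*.

The constant $Y$ represents agents whose c.d.f.s are held fixed. A path remains a path when it is translated or restricted to $[\underline b,\tau]$.

**Lemma 3.** *Up to translation, paths with top state $q$ correspond to equilibria of the contest in which class $i$ has quantile function $\xi\mapsto P_i(\bar b)\,v_i(q_i\xi)$. In particular, such a path exists, and paths satisfy parts 1 and 2 of Lemma 2.*

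*Proof.* Given an equilibrium, multiply its $G_i$ by $q_i$ and its $R_i$ by $P_i(\bar b)$, which depends only on $q$ and $Y$. Lemma 2 shows that the result is a path.

Conversely, on a path the concave function $v_i(\xi)R_i(b)-b$ is maximized at the first point where $G_i\ge\xi$. There $P_i=R_i$, while $P_i\le R_i$ elsewhere. So this point is a best response. ∎

### B. Local uniqueness

Until the last step of Theorem 1 we assume (R1). Then $\theta_i$ is continuously differentiable on $(0,1]$, with $\theta_i'<0$.

**Notation convention.** Class $i$ is *in contact* where its *slack* $\sigma_i=\log(R_i/P_i)$ is zero. Its *foot* at $b>\underline b$ is the lowest $f$ with $G_i(f)=G_i(b)$. It *moves* at $b$ if $f=b$, and *rests* otherwise.

We have $R_i=P_i$ at every foot, and the movers always have weight at least two. A *core* is either one class of weight at least two or a pair of single agents.

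If a set $T$ of weight $w\ge2$ is in contact, then
$$H^{w-1}=\frac{\prod_{i\in T}R_i^{m_i}}{Y_T},\qquad G_i=\frac H{R_i}\quad(i\in T),\qquad\text{where } Y_T=Y\prod_{j\notin T}G_j^{m_j}. \tag{3}$$

Put $a_i=G_i\theta_i(G_i)$. Almost everywhere, $P_i'=\theta_i(G_i)$ for classes in contact and $G_i'=0$ for the others. So if $T$ is the whole contact set, then almost everywhere
$$(w-1)H'=\sum_{i\in T}m_ia_i,\qquad HG_i'/G_i=H'-a_i\quad(i\in T). \tag{4}$$

Finally, define a payoff and a line by
$$u_i(b)=v_i(G_i(b))R_i(b)-b,\qquad L_i^b(t)=a_i(b)\,(u_i(b)+t). \tag{5}$$
Since $du_i=R_i\,dv_i(G_i)$, the payoff $u_i$ increases exactly when $G_i$ does. Also $L_i^b(b)=H(b)e^{\sigma_i(b)}$.

**Lemma 4 (Order).** *Let $b>\underline b$.*

1. *For $\underline b\le t\le b$, we have $H(t)\le L_i^b(t)$. The inequality is strict if $G_i(t)<G_i(b)$. It is an equality at the foot of $i$.*
2. *If $i$ rests and $j$ moves at $b$, then $a_j(b)<a_i(b)$ and $u_j(b)>u_i(b)$.*
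3. *If $\sigma_i(b)>\sigma_j(b)$ and the foot of $i$ is above $\underline b$, then $u_j(b)>u_i(b)$.*

*Proof.* Concavity of $R_i$ gives
$$H(t)\le G_i(t)R_i(t)\le L_i^b(t)\,G_i(t)/G_i(b).$$
If $G_i(t)<G_i(b)$, then $R_i$ is not affine on $[t,b]$, so $L_i^b(t)>0$ and the bound is strict. Between the foot and $b$, $R_i$ is affine. This proves part 1.

For the other parts, let $f<b$ be the foot of $i$. Then
$$L_j^b(f)\ge H(f)=L_i^b(f),\qquad L_j^b(b)\le L_i^b(b).$$
The first inequality is strict in part 2. In part 3 the second is strict and $H(f)>0$. Now compare the slopes of the lines, and use that $(u+f)/(u+b)$ increases strictly in $u$. ∎

At $b>\underline b$, choose two agents with the smallest $a_i(b)$. Their classes are the *leaders*, and the other classes are *followers*.

**Lemma 5 (Leaders).** *The leaders at $b$ move throughout a neighborhood of $b$. They also do so on every sufficiently close path with the same priors.*

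*Proof.* They move at $b$ by Lemma 4(2). Let $a_{(1)}\le a_{(2)}$ be the two smallest values among agents. By (4), $H'\ge a_{(2)}+a_{(1)}/n$ almost everywhere. So near $b$, on the given path and on close ones, $H'>a_i$ for each leader $i$. By Lemma 4(1), no gap of $i$ has its foot there.

A gap with a more distant foot cannot come close to $b$. Indeed $G_i$ is nonconstant just below $b$, and this persists on close paths. ∎

**Lemma 6 (Comparison).** *Consider two paths with $\theta_i\le\hat\theta_i$. Suppose that on $[c,c']$, above both lower ends, a set $T$ of weight at least two is in contact on both and $Y_T\le\hat Y_T$. If $R_i(c')\ge\hat R_i(c')$ for all $i\in T$, then $R_i\ge\hat R_i$ and $H\ge\hat H$ on $[c,c']$. If $T$ is a core, then also $G_i\ge\hat G_i$ for $i\in T$.*

*Proof.* Let $z=\max_{i\in T}(\hat R_i-R_i)^+$. Whenever $\hat R_i>R_i$, (3) gives $\hat G_i-G_i\le Cz$, and hence $R_i'-\hat R_i'\le C'z$. So $-z'\le C'z$, and Gronwall's inequality gives $z=0$. The other claims follow from (3). ∎

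To compare two paths with the same priors, let $x_i,r_i,X,y$ be the differences (second minus first) of $\log G_i,\log R_i,\log H,\log Y$. Let $e_i$ be the difference of the slacks. Then
$$X=y+\sum_im_ix_i,\qquad e_i=r_i+x_i-X. \tag{6}$$
Suppose $T$ has weight $w\ge2$ and is in contact on both paths. Put $\mu_j=m_j/(w-1)$. For $j\notin T$,
$$x_j+\sum_{l\notin T}\mu_lx_l=\gamma_j+e_j,\qquad\text{where }\gamma_j=\frac{\sum_{i\in T}m_ir_i-y}{w-1}-r_j. \tag{7}$$
In particular, $|x|=O(|e|+|r|+|y|)$.

**Lemma 7.** *Suppose (7) holds on $[c,c']$ with at most two classes outside $T$. Then on that interval*
$$\max|x|\le C\,(|x(c)|+\max|r|+|y|),$$
*where $C$ depends only on $n$.*

*Proof.* Choose $j\notin T$ and $b$ to maximize $\mu_j|x_j(b)|$. By symmetry assume $x_j(b)>0$. Move down from $b$ while $G_j$ is constant on the second path. This does not decrease $x_j$.

We reach either $c$ or a point with $e_j\le0$. At such a point $\sum_l\mu_lx_l\ge0$ by maximality, so (7) gives $x_j\le\gamma_j$. This bounds $x$ outside $T$, and (6) bounds it on $T$. ∎

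**Lemma 8 (Local uniqueness).** *Suppose there are at most four agents or at most three classes. Let paths $A$ and $B$ have the same $N$ and $Y$, and the same state and movers at a point $b_0$ with $H(b_0)>0$. Then their $G_i$ agree on a left neighborhood of $b_0$.*

*Proof.* Near $b_0$, absorb the resting classes into $Y$. Take $A$ as the first path. Then $y=0$ and $r(b_0)=0$. Let $T$ be the common leaders, so that at most two followers remain.

It suffices to find points $c\uparrow b_0$, with $c<b_0$, at which $e(c)=O(|r(c)|)$. Indeed, Lemma 7 and (2) then give
$$\max_{[c,b_0]}|r|\le C(b_0-c)\max_{[c,b_0]}|r|,$$
so $r=x=0$ near $b_0$.

With no follower, $e=0$. With one follower, its contact points on both paths accumulate at $b_0$ from below, so zeros of $e$ do too.

Suppose there are two followers, labeled 3 and 4. Both move at $b_0$, so their feet at points near $b_0$ are near $b_0$. On either path the following holds near $b_0$:

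> $(*)$ If $\sigma_4(b)\ge\sigma_3(b)$ and $\sigma_4(b)>0$, then at the foot $f$ of class 4 we have $u_3\ge u_4$ and $\sigma_3=\sigma_4=0$.

To see this, suppose $u_3(f)<u_4(f)$. By Lemma 4(2), class 3 cannot move in $(f,b]$. Then $L_3^b/L_4^b$ is at least one at $f$ and increases strictly, so $\sigma_3(b)>\sigma_4(b)$, a contradiction. Lemma 4(3) now gives $\sigma_3(f)=0$.

By $(*)$, there are points $c<b_0$ arbitrarily near $b_0$ with $\sigma^B(c)=0$. Label the followers so that $e_4(c)\le e_3(c)\le0$. By (7), $x_3\ge x_4-O(|r|)$ at $c$. If $x_4(c)\ge0$, then (7) gives $e_4(c)\ge-O(|r|)$, and we are done. We are also done if $e_4(c)=0$.

Otherwise pass to the foot $f$ of class 4 on $A$. There $x_4<0$, $e=\sigma^B\ge0$ and $u_3^A\ge u_4^A$. We claim that $x_3\le O(|r|)$ at $f$.

If $e_3\le e_4$, the claim follows from (7). If $e_3>e_4$, Lemma 4(3) gives $u_3^B<u_4^B$. By (5) and $x_4<0$,
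$$\log v_3(G_3^B)-\log v_3(G_3^A)\le r_4-r_3 .$$
The claim follows because $v_3'>0$. Now (7) gives $0\le e_j(f)\le O(|r(f)|)$ for both followers. ∎

### C. Freezing a class

A class that rests must meet its line again at its foot. We show that this fails if we freeze a class that moves on another path.

**Lemma 9 (Freezing all but a core).** *Let $T$ be a core of a path $S$. Suppose $j\notin T$ moves at $\tau$ and has the largest $u_j(\tau)$ outside $T$. Let $\hat S$ be a path with $\hat\theta\ge\theta$, with $\hat H(\tau)=H(\tau)$, and with $\hat G_i(\tau)=G_i(\tau)$ for $i\in T$. If $t<\tau$ and only $T$ moves on $\hat S$ in $(t,\tau]$, then $\hat H(t)<L_j^\tau(t)$.*

*Proof.* Suppose not, and write $L=L_j^\tau$ and $u=u_j(\tau)$. If $t\le-u$, replace $t$ by $-u$. Otherwise replace it by a point below $\tau$ that maximizes $\hat H/L$ on $[t,\tau]$. In both cases $\hat H(t)\ge L(t)$, and for $i\in T$ and $b\in(t,\tau]$,
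$$\frac{\hat L_i^b(t)}{\hat L_i^b(b)}>\frac{\hat H(t)}{\hat H(b)}\ge\frac{L(t)}{L(b)} .$$
Hence $\hat u_i(b)>u$.

Now follow $S$ downward. Wherever all payoffs in $T$ exceed all payoffs outside $T$, every class in $T$ moves. Otherwise an outside class would have to move, contrary to Lemma 4(2).

This strict order holds at $\tau$, because $R_i(\tau)\ge\hat R_i(\tau)$. As long as it holds, Lemma 6 gives $H\ge\hat H$ and $u_i\ge\hat u_i>u$ for $i\in T$, while the outside payoffs are at most $u$. By continuity, the order persists throughout $(t,\tau]$. So $H(t)\ge\hat H(t)\ge L(t)$, contradicting Lemma 4(1). ∎

Call a set of classes *simple* if it consists of two classes or of three single agents. On a path for a simple set, at most one class rests at a time, and the others then form a core.

Such paths have gaps of their own, so Lemma 6 is not enough to compare them. We use the linearization of (2):
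$$(R_ir_i)'=G_i\theta_i'(G_i)\,x_i. \tag{8}$$
Put $s_i=R_ir_i/\theta_i(G_i)$. An infinitesimal translation of the path gives a solution with
$$s_i\equiv1,\qquad x_i=G_i'/G_i,\qquad X=H'/H,\qquad y=0.$$

**Lemma 10 (Crossing a gap).** *On a path for a simple set, suppose class 3 rests on $(c,c']$ and is in contact at $c>\underline b$. Let $T$ be the remaining core. Suppose (6) and (8) hold on $[c,c']$, with $x_3$ constant, $y\le0$ constant, $e_i=0$ for $i\in T$, and $e_3(c)=0$. Then*
$$\min_is_i(c)\ge\min_is_i(c').$$

*Proof.* By Lemma 5, $T$ is the set of leaders at $c$. Let $w$ be its weight and put $\phi=\sum_{i\in T}m_ia_i/(w-1)$. By (3), $H'\le\phi$ almost everywhere near $c$, with equality on the gap. The line of class 3 lies above $H$ on both sides of $c$ and touches it at $c$. Hence
$$\phi(c)=a_3. \tag{9}$$
So the translation solution satisfies $e_3(c)=0$. After subtracting a multiple of it, we must show that $r(c')\ge0$ implies $r(c)\ge0$.

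Put $z=m_3x_3+y$. Then $(w-1)X=\sum_{i\in T}m_ir_i-z$, and $x_i=X-r_i$ on $T$. If $x_3\ge0$, (8) gives $r_3(c)\ge0$ at once.

*Case $z\le0$.* The Gronwall argument of Lemma 6 gives $r_i\ge0$ on $T$, so $X\ge0$. If $x_3<0$, then $r_3(c)=X(c)-x_3\ge0$.

*Case $z>0$.* Now $x_3>0$, so $r_3(c)\ge0$ and $X(c)\ge x_3>0$. If $T$ is one class, its $r_i(c)$ is therefore positive.

Otherwise $T=\{1,2\}$ and all three classes are single agents. Then
$$x_1=r_2-z,\qquad x_2=r_1-z,\qquad r_1(c)+r_2(c)\ge z+x_3\ge2z .$$
Let $\kappa_i=G_i\theta_i'(G_i)/\theta_i(G_i)$. On the gap, for $i=1,2$,
$$a_i'=(1+\kappa_i)\frac{a_1a_2}H,\qquad r_i'=\frac{a_i}H(\kappa_ix_i-r_i).$$
Consequently
$$(a_1x_1)'=\frac{a_1a_2}{H}(\kappa_1x_1+\kappa_2x_2-z)=(a_2x_2)' .$$
Thus $D=a_1x_1-a_2x_2$ is conserved.

Suppose $r_1(c)<0$. Then $x_1(c)>z$ and $x_2(c)<-z$, so (9) gives $D>za_3$.

At the first zero of $r_1$ in $(c,c']$, we have $(R_1r_1)'\ge0$. So there $x_1\le0$ and $x_2=-z$. By Lemma 4(2), $D\le za_2<za_3$, a contradiction. The same argument applies to $r_2$. ∎

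**Lemma 11 (First-order comparison).** *Let $S$ and $S^k$ be paths for a simple set with the same priors. Let their tops be $\tau$ and $\tau_k=\tau-h_k$, where $h_k\downarrow0$, and let every class move at each top. Suppose $S^k\to S$ locally uniformly, and*
$$Y-O(h_k)\le Y_k\le Y,\qquad R_i^k(\tau_k)=R_i(\tau_k)+o(h_k).$$
*Let $\ell$ be affine, and suppose the lowest maximizer $t$ of $H-\ell$ is interior. Then along a subsequence,*
$$\max(H^k-\ell)\ge\max(H-\ell)-o(h_k).$$

*Proof.* **Step 1: every class moves at $t$.** Suppose $i$ rests there, and let $[f,f']$ be the maximal interval of constancy. Then $f<t\le f'<\tau$. Since $f$ is not a maximizer, Lemma 4(1) gives $a_i>\ell'$.

At contact points $b\downarrow f'$, we have $H(b)\ge G_i(f')R_i(b)=L_i^t(b)-o(b-f')$. Such points give a larger value of $H-\ell$ than $t$ does, a contradiction.

**Step 2: a limit of the differences.** Compare $S$ (first) with $S^k$. There are points $t_k\le t$ with $t_k\to t$ and $e^k(t_k)=0$. Indeed, there is at most one follower at $t$. Its $e^k$ is nonnegative at $t$ and nonpositive at its foot on $S^k$, and that foot tends to $t$.

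Put $\delta_k=h_k+\max_{[t_k,\tau_k]}|r^k|$. Cover $[t,\tau]$ by finitely many neighborhoods from Lemma 5. Applying Lemma 7 successively gives $x^k=O(\delta_k)$ on $[t_k,\tau_k]$. So the functions $r^k/\delta_k$ are equi-Lipschitz.

Pass to a subsequence on which $r^k/\delta_k\to r$ uniformly, $y^k/\delta_k\to y\le0$, and $h_k/\delta_k$ converges. Then $r(\tau)=0$.

We next identify the pointwise limit $x$ of $x^k/\delta_k$ at $b\in[t,\tau)$. If there is no follower at $b$, it is given by (6) with $e=0$. Otherwise call the follower 3, and let $f\ge t$ be its foot. The other classes are leaders throughout $[f,b]$. We claim that
$$(1+\mu_3)x_3(b)=\max\{\gamma_3(c):c\in[f,b],\ \sigma_3(c)=0\}. \tag{10}$$

For each such $c$, we have $x_3^k(b)\ge x_3^k(c)$ and $e_3^k(c)\ge0$. By (7), this gives the lower bound.

For the upper bound, let $c_k$ be the larger of $t_k$ and the foot at $b$ on $S^k$. Then $x_3^k(b)\le x_3^k(c_k)$ and $e_3^k(c_k)\le0$. Every limit point of $c_k$ is a contact point in $[f,b]$. This proves (10). By dominated convergence, the limits satisfy (6) and (8).

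**Step 3: the limit is nonnegative at $t$.** Let $W_0$ be the set of $b\in[t,\tau)$ where $\sigma=0$ and $e=0$, and let $W$ be its closure.

By (10), $W_0$ contains every point of $[t,\tau)$ at which all classes move, including the foot of each gap. So $t,\tau\in W$. Also by (10), a point of $W\setminus W_0$ other than $\tau$ is the upper end of a gap. Hence $W\setminus W_0$ is countable.

Let $(c,c')$ be a component of $[t,\tau]\setminus W$. One class, say 3, rests throughout it. For $b\in(c,c')$, the largest maximizer in (10) belongs to $W_0$, so it is at most $c$. It cannot be smaller, because a later point of $W_0$ would also be a maximizer. Thus $(1+\mu_3)x_3=\gamma_3(c)$ on the component, and Lemma 10 applies.

Write $s=\min_is_i$. At almost every $b\in W$, subtract $s(b)$ times the translation solution. At $b$ this leaves $r\ge0$, with $r_i=0$ for a minimizing $i$. Since $e=0$ and $y\le0$, (6) gives $x_i=X\ge0$. So (8) gives $s'(b)\le0$.

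The Lipschitz function $s$ thus has nonpositive derivative almost everywhere on $W$, and a nonpositive increment across each complementary interval. Therefore $s\ge s(\tau)=0$ on $W$. In particular, $r(t)\ge0$.

**Step 4: conclusion.** Suppose $h_k/\delta_k\to0$. Then $y=0$ and $\max|r|=1$. The linear equations used in Step 3 also hold for $-r$, so $r=0$ on $W$. On each complementary interval we then have $x_3=0$, and so $r=0$ there too. This is a contradiction. Hence $\delta_k=O(h_k)$, and $R_i^k(t)\ge R_i(t)-o(h_k)$.

Let $\Lambda_k=\max_iG_i^k(t)R_i^k(t)$, and let $w$ be the total weight. Some agent is in contact at $t$ on $S^k$, so
$$\Lambda_k^{w-1}\ge\frac{\prod_iR_i^k(t)^{m_i}}{Y_k}\ge H(t)^{w-1}-o(h_k).$$
Either $\Lambda_k=H^k(t)$, or $(t,\Lambda_k)$ lies on the chord of $H^k$ that joins the two ends of a gap. In both cases $\max(H^k-\ell)\ge\Lambda_k-\ell(t)$. ∎

For the next lemma, let $S$ be a path for $N$, and suppose $N\setminus\{j\}$ is simple. Assume that paths for $N\setminus\{j\}$ are determined by their constant, top and top state, for all priors satisfying (R1). Theorem 1 will supply this by induction.

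Let $S^\tau$ be the path for $N\setminus\{j\}$ with top $\tau$, top state $G(\tau)$, and constant $YG_j(\tau)^{m_j}$. It is the continuation obtained by freezing $j$ at $\tau$. Call $\tau$ *ordered* if $u_j(\tau)\le u_i(\tau)$ for all $i\ne j$, and *strictly ordered* if these inequalities are strict.

**Lemma 12 (Freezing one class).**

1. *Let $\tau$ be ordered, and let $f$ be the foot of $j$ at $\tau$. Then $S^\tau$ agrees with $S$ on $[f,\tau]$. If $f>\underline b$, it continues as $S^f$, and every class of $S$ and of $S^f$ moves at $f$.*
2. *If $\tau_0$ is strictly ordered and $j$ moves there, then $H^{\tau_0}(t)<L_j^{\tau_0}(t)$ at every $t<\tau_0$ in the domain of $S^{\tau_0}$.*

*Proof.* (1) If $f=\underline b$, the restriction of $S$ is itself the required path. Suppose $f>\underline b$.

By Lemma 4(2), a class with payoff below $u_j$ cannot move while $j$ rests. So $f$ is ordered. Since $j$ moves at $f$, every class of $S$ does.

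Suppose $i$ rests at the top of $S^f$, with foot $t$. Then only a core moves on $S^f$ in $(t,f]$. The line of $i$ on $S^f$ is parallel to its line on $S$, and no lower. So $H^f(t)\ge L_i^f(t)$, contradicting Lemma 9.

All classes are therefore in contact at $f$ on both paths. The two pieces join to form a path, which must be $S^\tau$.

(2) Suppose $H^{\tau_0}(t)\ge L_j^{\tau_0}(t)$. Fix $c\in(t,\tau_0)$ and tilt the line slightly:
$$\ell(b)=L_j^{\tau_0}(b)+\epsilon(b-c)=:\ell'\cdot(u+b).$$
For small $\epsilon>0$, Lemma 4(1) gives $H<\ell$ on $[\underline b,\tau_0]$. Moreover, $u\to u_j(\tau_0)$ as $\epsilon\to0$. So we can arrange that every $\tau\le\tau_0$ is strictly ordered or satisfies $u_j(\tau)<u$.

Define $\Phi(\tau)=\max(H^\tau-\ell)$. Then $\Phi(\tau_0)>0$. By Lemma 1, Lemma 3 and the assumed uniqueness, $S^\tau$ and $\Phi$ depend continuously on $\tau$ and on the priors used below. The lengths of the domains also converge, because the highest equilibrium effort is $\max_i(\bar v_i-U_i(\bar v_i))$.

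*Choosing an endpoint.* Suppose $j$ moves arbitrarily near $\underline b$. As $\tau\downarrow\underline b$, the domain of $S^\tau$ shrinks to a point. This is because $P_iP_l\le H\to0$ for distinct agents, and the highest effort in Lemma 3 is at most the second-highest top value. We may therefore choose $\tau_1<\tau_0$ at which $j$ moves and $\Phi(\tau_1)<0$.

Otherwise let $\tau_1$ be the upper end of the gap of $j$ whose foot is $\underline b$. If $\tau_1$ is ordered, part 1 gives $\Phi(\tau_1)<0$.

*Making the maximizer interior.* In the definition of $S^\tau$ only, lower each $v_i$ on $(0,2\eta)$, preserving (R1), so that $\eta/v_i(\eta)>\ell'$. Take $\eta$ so small that $2\eta<\min_iG_i(\tau_1)$ and the strict signs of $\Phi$ found above persist. Part 1 remains valid for $\tau>\tau_1$, because Lemma 9 allows $\hat\theta\ge\theta$.

On each $S^\tau$, some $G_i$ starts at zero. Where it first reaches $\eta$, its line has slope above $\ell'$. By Lemma 4(1), $H^\tau-\ell$ is larger there than at the lower end. So the lower end is never a maximizer.

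*Propagating downward.* Let $\tau\in(\tau_1,\tau_0]$ be ordered with $\Phi(\tau)>0$, and let $f$ be the foot of $j$. Since $H<\ell$, part 1 gives $\Phi(f)=\Phi(\tau)$. At a maximizer $t'$ for $S^f$, every $i\ne j$ satisfies
$$L_i^f(t')\ge H^f(t')>\ell(t'),\qquad L_i^f(f)=H(f)<\ell(f).$$
Thus $u_i(\tau)\ge u_i(f)>u$, so $\tau$ is strictly ordered. Hence all points just below $\tau$ are ordered and have $\Phi>0$.

If $j$ rests at $\tau$, then $\Phi$ is constant just below $\tau$. If $j$ moves at $\tau$, take points $\tau_k\uparrow\tau$ at which it also moves. By part 1, the functions $R_i$ on $S^{\tau_k}$ and on $S$ agree at $\tau_k$. Those on $S^\tau$ and on $S$ agree to first order at $\tau$. Since $G_j$ is locally Lipschitz, Lemma 11 applies. In both cases
$$\limsup_{h\downarrow0}\frac{\Phi(\tau-h)-\Phi(\tau)}h\ge0 .$$
A continuous function with this property throughout an interval is nonincreasing there.

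Being ordered and having $\Phi\ge\Phi(\tau_0)$ are closed conditions. They therefore propagate from $\tau_0$ down to $\tau_1$. This contradicts the choice of $\tau_1$. ∎

### D. The uniqueness theorem

**Theorem 1.** *The fixed-prize contest (1) with admissible priors has exactly one Bayesian Nash equilibrium in each of the following cases:*

- **(a)** *$n\le4$;*
- **(b)** *$n$ is arbitrary, and there are at most three distinct priors;*
- **(c)** *$n$ is arbitrary, and each $F_i(v)/v$ is nondecreasing on $(\underline v_i,\bar v_i]$.*

*Proof.* Existence is Lemma 1. Under (R1), we show that a path is determined by $N$, $Y$, its top and its top state. Two equilibria are then translates of one another. Both start at zero, so they coincide.

Let $A$ and $B$ be two such paths. Let $b_0$ be the lowest point such that $G^A=G^B$ on $[b_0,\bar b]$. If $H(b_0)=0$ we are done, so suppose $H(b_0)>0$.

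**Cases (a) and (b).** Use single agents as classes in (a), and group agents by prior in (b). We induct on the number of classes. By Lemma 8, we may assume that some class rests on $B$ and moves on $A$ at $b_0$. This is impossible with only one class. Let $T$ be the set of movers on $B$.

*Suppose $T$ is a core.* Among the classes outside $T$, let $t$ be the highest foot on $B$. Among those with foot $t$, let $k$ have the smallest $a_k$. A class with a lower foot rests at $t$ while $k$ moves there. So Lemma 4(2) gives $a_k(b_0)\le a_i(b_0)$ for all $i\notin T$.

Let $j\notin T$ have the largest payoff on $A$ at $b_0$. By Lemma 4(2), $j$ moves on $A$. We obtain
$$H^B(t)\ge H(b_0)-a_k(b_0)(b_0-t)\ge H(b_0)-a_j(b_0)(b_0-t).$$
The right side is the line of $j$ on $A$. This contradicts Lemma 9.

*Suppose $T$ is not a core.* Then $T$ is simple, and exactly one class $j$ rests on $B$. The induction hypothesis makes Lemma 12 available.

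By Lemma 4(2), $b_0$ is strictly ordered on $B$. The contact conditions at $b_0$ give $u_j^A\le u_j^B$ and $u_i^A\ge u_i^B$ for $i\in T$. So $b_0$ is strictly ordered on $A$ too.

By Lemma 12(1), $B$ follows the frozen path from $b_0$ down to the foot of $j$. There it meets its own line for $j$, which is parallel to the line on $A$ and no lower. This contradicts Lemma 12(2) applied to $A$.

**Case (c).** Use single agents as classes. Every $a_i$ is now nondecreasing. We first show that every gap has foot $\underline b$.

Fix $i$ and put $\psi=a_i-\sum_j(a_i-a_j)^+$. Consider a point where (4) holds and $G_i'>0$, and let $T$ be the contact set there. By Lemma 4(2), $T$ contains every $j$ with $a_j<a_i$.

The concave function $\xi\mapsto\xi-\sum_{j\in T}(\xi-a_j)^+$ equals $a_{\min}$ at $a_{\min}=\min_ja_j$. By (4), it vanishes at $H'$. Hence
$$\psi\ge a_{\min}(H'-a_i)/H'>0 .$$
Locally we therefore have $\psi'\ge-Ca_i'\ge-C'\psi$ where $G_i'>0$, and $\psi'\ge0$ almost everywhere else. So once $i$ has moved, $\psi$ stays positive. By (4), $\psi>0$ implies $H'>a_i$. By Lemma 4(1), no gap of $i$ can then begin.

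Thus each agent moves on an interval $(c_i,\bar b]$, possibly empty. His payoff satisfies $u_i=-\underline b$ when he rests and $u_i>-\underline b$ when he moves.

If $A$ and $B$ have the same movers at $b_0$, Lemma 6 extends their agreement below $b_0$, a contradiction. So assume that $j$ rests on $B$ and moves on $A$. Then
$$-\underline b^A<u_j^A(b_0)\le u_j^B(b_0)=-\underline b^B .$$
Since $\underline b^A>\underline b^B$, there is a lowest $b_1>\underline b^A$ such that $H^A\ge H^B$ on $[b_1,b_0]$. Equality holds at $b_1$.

Take differences as $A$ minus $B$, and work on $[b_1,b_0]$. While $i$ moves on $B$, we have $r_i\ge X-x_i\ge-x_i$. So $r_i<0$ would imply $(R_i^A-R_i^B)'<0$. Since $r_i(b_0)\ge0$, it follows that $r_i\ge0$ on that range. Where $i$ rests on $B$, the function $x_i$ is nondecreasing. So there too, $x_i>0$ implies $r_i\ge0$.

Whenever $r_i\ge0$ and $x_i\ge0$, we have $u_i^A\ge u_i^B>-\underline b^A$. Then $i$ moves on $A$, and $x_i\le X-r_i$.

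At $b_1$ we have $X=0$. So every $x_i\le0$ there, and hence every $x_i=0$. All movers on $B$ therefore move on $A$ at $b_1$. Lemma 6, applied to these movers, extends $H^A\ge H^B$ below $b_1$. This is a contradiction.

**Priors satisfying (R2).** Align the tops of two equilibria. All $a_i(\bar b)$ are equal, so by Lemma 4(2) and (4), all agents move on some interval $[\bar b-\delta,\bar b]$.

Translate $B$ down by $\epsilon$. At its new top, each of its $R_i$ equals one and exceeds that of $A$. This remains true slightly lower, where all quantiles are below one and Lemma 6 applies. So $R_i^B(b+\epsilon)\ge R_i^A(b)$ on $[\bar b-\delta,\bar b-\epsilon]$.

Letting $\epsilon\to0$ and exchanging $A$ and $B$ shows that they agree on $[\bar b-\delta,\bar b]$. Below this interval the quantiles are bounded away from one, so the argument under (R1) applies. ∎

**Corollary 1 (Stability).** *Let $F$ satisfy the hypotheses of Theorem 1. For any approximating priors and effort grids as in Lemma 1, every sequence of equilibria converges weakly to the unique equilibrium under $F$. Expected total effort and expected highest effort also converge.*

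*Proof.* The joint laws lie in a compact set. By Lemma 1 and Theorem 1, they have a single limit point. ∎

The approximating priors may be discrete, and they need not satisfy (b) or (c).

## V. Case Study

### A. A fixed prize

Theorem 1(b) covers any crowd of novices, regulars and experts whose three priors are Beta distributions on $[0,1]$. Theorem 1(c) covers any number of agents whose values are uniform on individually different intervals. It also covers priors $F_i(v)=v^{\alpha_i}$ on $[0,1]$ with all $\alpha_i\ge1$. In each case the fixed-prize benchmark has a well-defined profit.

### B. The optimal effort-dependent prize

The mechanism OPT-$n$ of [1] has uniform values on $[0,1]$, value function $vZ$, payment $b^2$, and prize
$$Z(b)=\frac{(2\lambda b)^{2-n/2}}{3\lambda^2}\qquad(b>0).$$
We set $Z(0)=0$. Profit is total effort minus $\lambda$ times the prize. The intended equilibrium is $b=v^2/(2\lambda)$, with profit $n/(12\lambda)$.

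**Proposition 1.** *Let $n\ge5$. For every $K\ge0$, this contest has a symmetric, strictly increasing equilibrium in which effort $b=\xi/(2\lambda)$ is chosen by the type*
$$V(\xi)=\Big(\xi^{n/2}+K\,\xi^{\frac{n(n-4)}{2(n-1)}}\Big)^{1/n}.$$
*Its profit is at most $\frac n{2\lambda}-\frac n{3\lambda}K^{(n-1)/n}$.*

*Proof.* The function $V$ increases from zero and reaches one at some $\bar\xi\le1$. Against this strategy, type $v$ choosing $\xi\in(0,\bar\xi]$ earns $(vQ(\xi)-\xi^2)/(4\lambda^2)$, where
$$Q(\xi)=\tfrac43\,\xi^{2-n/2}\,V(\xi)^{n-1}=\tfrac43\Big(\xi^{\frac{3n}{2(n-1)}}+K\Big)^{\frac{n-1}n}.$$
Differentiation gives $Q'=2\xi/V$. So the payoff rises while $V(\xi)<v$ and falls afterward. Its maximum is at least zero, which is the payoff from zero effort. Efforts above $\bar\xi$ cost more and win a smaller prize. Hence the strategy is an equilibrium.

Each agent exerts at most $1/(2\lambda)$. His expected prize is $Q/(4\lambda^2)\ge K^{(n-1)/n}/(3\lambda^2)$. This gives the bound on profit. ∎

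The intended equilibrium is the case $K=0$. The others arise because the prize is unbounded near zero effort, which leaves the rents of low types undetermined. The linear growth of profit reported in [1] therefore depends on which equilibrium is played.

## VI. Conclusion

With admissible priors, the fixed-prize all-pay contest has a unique equilibrium for up to four agents, for any crowd with up to three distinct priors, and for any crowd with nondecreasing $F_i(v)/v$. That equilibrium is stable under discretization and estimation.

The limits in the first two cases come from the structure of the gaps. The local argument allows two followers, and the comparison across a gap requires the movers to be one class or two single agents. We make no uniqueness claim outside the three cases. For effort-dependent prizes, uniqueness can fail even with identical agents.
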